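\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\CTLc}{\mbox{CTL$^{\#}$}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\goal}{\mathit{goal}}

\begin{document}

\title{A Dichotomy for Model Checking Weighted Automata\\ over Ordered Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic CTL\$ of Buchholz and Kemper extends CTL by threshold tests on sums of path weights taken in a semiring. We classify this logic over all totally ordered semirings with least element zero. Fix a finite set of weights that contains the unit and a finite set of tests, and let an infinite sum pass a test if one of its finite partial sums does. Then exactly one of two cases occurs. In the first, every formula is equivalent to a formula of CTL with successor counting, and both satisfiability and model checking of pushdown automata are decidable. In the second, some formula is not definable in monadic second-order logic even on finite acyclic automata, it is undecidable whether some series composition of given finite components satisfies a formula, and model checking of pushdown automata is at least as hard as first-order arithmetic. The powers of the individual weights and of $1+1$ determine which case holds. This rests on a Burnside-type theorem for totally ordered monoids. For commutative semirings, satisfiability of the logic with successor counting is undecidable in the second case. An example shows that this last statement needs commutativity. Weights are not required to be normalized.
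\end{abstract}

\section{Introduction}

The logic CTL owes much of its success to its robustness. A formula is checked on a finite automaton in linear time \cite{CES}. Since it is definable in monadic second-order logic (MSO), it can also be checked on pushdown automata \cite{MS} and on all series compositions of given components at once, and its satisfiability is decidable.

Buchholz and Kemper \cite{BK} proposed the logic CTL\$ as a common ground for quantitative model checking. Transitions carry weights from a semiring, and the until operator compares a sum of path weights with a threshold. Their algorithms apply to totally ordered semirings whose least element is zero. They leave the infinite sum behind the unbounded until to each particular semiring, and they name symbolic and compositional methods as the next steps. This raises the question for which semirings the classical theory of CTL survives.

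Answers are known for particular weight structures. Laroussinie, Meyer and Petonnet \cite{LMP} showed that constraints on numbers of events along a path can be translated into CTL if all coefficients are nonnegative, whereas subtraction leads beyond CTL and makes satisfiability undecidable. For probabilities, model checking of pushdown automata is undecidable \cite{BKS}, and so is satisfiability \cite{CK}. Generic algorithms exist for single, unnested queries on pushdown automata over suitable classes of semirings \cite{RSJM,NB}. Kirsten \cite{Kir} characterized the semirings over which the support of every recognizable series is regular. We know of no classification of a weighted temporal logic over all ordered semirings.

This paper gives one. For a fixed finite set of weights containing the unit and a fixed finite set of threshold tests, we show that there are only two possibilities. In the \emph{tame} case the weights can be compiled away: CTL\$ is no more expressive than CTL with successor counting, and no infinite sum has to be computed. In the \emph{wild} case the logic leaves MSO, verification of all series compositions is undecidable, and model checking of pushdown automata interprets arithmetic. The case depends only on whether the tests can distinguish arbitrarily high powers of a single weight or of $1+1$. These results assume neither commutativity nor idempotency, closedness or computability of the semiring. For commutative semirings, and with successor counting available in the logic, the same criterion determines whether satisfiability is decidable. For noncommutative semirings it does not.

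The tame case rests on a structure theorem for totally ordered monoids. For model checking in the wild case we use Myhill--Nerode classes as counter values. This idea is due to Zetzsche, Kuske and Lohrey \cite{ZKL}, who obtained the arithmetical hierarchy from any nonregular language by Boolean operations and rational transductions. Satisfiability needs a different argument, because a formula cannot force two paths to lead to the same state. We show that every wild commutative semiring supports one of two mechanisms that transport a number along a tree.

Sections \ref{sec:aut} and \ref{sec:logic} introduce the automata and the logic and state the main theorem. Section \ref{sec:mc} treats model checking and Section \ref{sec:sat} treats satisfiability. Section \ref{sec:ex} applies the criterion to specific semirings, and Section \ref{sec:concl} concludes.

\section{Weighted Automata}\label{sec:aut}

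We work with the class of semirings used for the algorithms in \cite{BK}.

\begin{definition}
An \emph{ordered semiring} is a semiring $(K,+,\cdot,0,1)$ with a total order $\le$ in which $0$ is the least element and $x\le y$ implies $x+z\le y+z$, $xz\le yz$ and $zx\le zy$.
\end{definition}

We write $2$ for $1+1$, and similarly for other natural numbers. If $K$ is idempotent, then $x\le y$ gives $y\le x+y\le y+y=y$, so addition is the maximum. Throughout, $W\subseteq K\setminus\{0\}$ is a finite set of \emph{weights} with $1\in W$.

\begin{definition}
A \emph{$W$-automaton} consists of a set of states, a finite set of labels, transitions $x\xrightarrow{\ell,w}y$ with label $\ell$ and weight $w\in W$, and an assignment of atomic propositions to states. Every state has finitely many outgoing transitions, at most one for each pair $(\ell,y)$. The \emph{color} of a transition is $(\ell,w)$. The weight of a finite path is the product of its weights from left to right.
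\end{definition}

We take the initial and final weight functions of \cite{BK} to be the constant $1$, as is permitted there. The set of states may be infinite, which allows the following model.

\begin{definition}
A \emph{pushdown $W$-automaton} has finitely many control states, stack symbols and rules $(z,\gamma)\xrightarrow{\ell,w}(z',\eta)$ with $w\in W$, each with its own label. A rule replaces the top symbol $\gamma$ by the word $\eta$. The stack ends in a bottom symbol that is never removed. States are configurations, and propositions depend on the control state and the top symbol. A \emph{library} is a pushdown $W$-automaton in which every rule pops the top symbol or leaves the stack unchanged.
\end{definition}

In a library, each stack symbol is a finite component whose ports are the control states. A stack word describes the finite automaton obtained by connecting these components in series.

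\section{The Logic and its Classification}\label{sec:logic}

We first fix the unweighted logic with which CTL\$ is compared. It is CTL with the successor counting of \cite{MR}, adapted to colored transitions.

\begin{definition}
Formulas of \CTLc{} are built from atomic propositions by Boolean connectives and the following operators, where $C$ is a set of colors.
\begin{itemize}
\item $\langle C\rangle_{\ge k}\Phi$: at least $k$ outgoing transitions with color in $C$ lead to states that satisfy $\Phi$.
\item $E[\Phi_1\,U_C\,\Phi_2]$: some path with colors in $C$ reaches $\Phi_2$ and satisfies $\Phi_1$ at all earlier states.
\item $A[\Phi_1\,U\,\Phi_2]$: every maximal path reaches $\Phi_2$ and satisfies $\Phi_1$ at all earlier states.
\end{itemize}
\end{definition}

A set of weights stands for all colors with these weights, and $EF$ and $AG$ are the usual abbreviations.

A \emph{test} is a condition ${>}\,p$ or ${\ge}\,p$ with $p\in K$. The other comparisons are Boolean combinations of tests. We fix a finite set $P$ of tests. An \emph{until-path} for $\Phi_1,\Phi_2$ is a finite path whose last state satisfies $\Phi_2$ and whose other states satisfy $\Theta=\Phi_1\wedge\neg\Phi_2$.

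\begin{definition}
CTL\$ over $(W,P)$ extends \CTLc{} by the following operators, for $\tau\in P$ and $t\in\N\cup\{\infty\}$.
\begin{itemize}
\item $[\ell]_\tau.\Phi$ holds in $x$ if the sum of the weights of the $\ell$-transitions from $x$ to states satisfying $\Phi$ passes $\tau$.
\item $\Phi_1\,U^t_\tau\,\Phi_2$ holds in $x$ if the total weight of some finite set of until-paths from $x$ of length at most $t$ passes $\tau$.
\end{itemize}
\end{definition}

The operator $AU$ of \cite{BK} is a conjunction of such an until with a \CTLc{} formula. For finite $t$ the definition just tests the sum over all until-paths of length at most $t$. For $t=\infty$ it needs no infinite sums. If these exist as suprema, the definition agrees with testing the supremum, except for a test ${\ge}\,p$ when the partial sums approach $p$ without reaching it. All sums in our lower bounds are finite, so the convention matters only for the upper bounds.

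We consider three problems. \emph{Pushdown model checking} asks whether a configuration of a given pushdown $W$-automaton satisfies a given formula. The \emph{composition problem} asks, for a library, a control state $z$ and a formula, whether some configuration with control state $z$ satisfies the formula. \emph{Satisfiability} asks whether a formula holds in some state of some $W$-automaton with a given set of labels. The data $K$, $W$ and $P$ are fixed, so weights and tests appear in the input only as symbols.

Let $R$ be the subsemiring generated by $W$. A \emph{monomial} is a product of weights.

\begin{definition}\label{def:tame}
A \emph{context} is a triple $(s,u,v)$ with $s\in R$ and monomials $u,v$. It \emph{separates} $x,y\in R$ if, for some test in $P$, exactly one of $s+uxv$ and $s+uyv$ passes. We write $x\equiv y$ if no context separates $x$ and $y$. An element $g$ \emph{saturates} if $g^n\equiv g^{n+1}$ for some $n$. The pair $(W,P)$ is \emph{tame} if every element of $W\cup\{2\}$ saturates, and \emph{wild} otherwise.
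\end{definition}

Write $x\preceq y$ if $s+uyv$ passes every test in $P$ that $s+uxv$ passes, for every context. This preorder contains $\le$ and is therefore total. It is preserved by addition and by multiplication with monomials, since these can be absorbed into the context. By distributivity it is preserved by multiplication with any element of $R$. Hence $Q=R/{\equiv}$ is a totally ordered semiring, possibly with only one element, and the outcome of a test depends only on the class in $Q$.

\begin{example}
Take the max/plus semiring over the integers, with unit $0$, and the test ${>}\,5$. With weights $\{0,1\}$, no context separates a path with six edges of weight $1$ from a path with seven, and the pair is tame. With weights $\{-1,0,1\}$, a context can cancel any number of such edges, and the pair is wild.
\end{example}

\begin{theorem}\label{thm:main}
Let $K$ be an ordered semiring, $W\ni 1$ a finite set of nonzero weights and $P$ a finite set of tests. If $(W,P)$ is tame, then the following hold.
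\begin{enumerate}
\item[T1.] Every formula can be effectively translated into a \CTLc{} formula that is equivalent on all $W$-automata.
\item[T2.] Every fixed formula can be checked on finite $W$-automata in linear time. There is a constant $\kappa$ such that $U^\infty_\tau$ and $U^{\kappa n}_\tau$ agree on $W$-automata with $n$ states.
\item[T3.] Pushdown model checking, the composition problem and satisfiability are decidable. Every satisfiable formula has a finite model.
\end{enumerate}
If $(W,P)$ is wild, then the following hold.
\begin{enumerate}
\item[W1.] Some formula is not MSO-definable on finite acyclic $W$-automata.
\item[W2.] The composition problem is undecidable, and the first-order theory of $(\N,+,\cdot)$ many-one reduces to pushdown model checking.
\item[W3.] If $K$ is commutative, satisfiability is undecidable, also when restricted to finite automata.
\end{enumerate}
\end{theorem}

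The algorithms and reductions depend on finitely many data about $(K,W,P)$. We do not claim that these data can be computed from a description of $K$. Theorem \ref{thm:noncomm} shows that W3 fails without commutativity.

\section{Model Checking}\label{sec:mc}

\subsection{The tame case}

Tameness speaks about one weight at a time. For general monoids such a condition says little: the monoid $\langle a,b\mid a^2=a,\ b^2=b\rangle$ is infinite. A total order changes this. Call a language \emph{simple} if it has the form $A_0^*w_1A_1^*\cdots w_rA_r^*$ with letters $w_i$ and sets of letters $A_i$.

\begin{theorem}\label{thm:burnside}
Let $M$ be a monoid with a total order that is preserved by multiplication on both sides. Let $M$ be generated by the letters of a finite alphabet $A$, and let $x^N=x^{N+1}$ for every letter $x$. Then $A^*$ is a finite union of simple languages on each of which the product in $M$ is constant. In particular, $M$ is finite.
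\end{theorem}

\begin{proof}
We use induction on $|A|$. Let $a$ and $b$ be the least and the greatest among the letters and $1$, and put $e=a^N$ and $f=b^N$. These are idempotent. A word of length $k$ has a value between $a^k$ and $b^k$, so $e$ is the least and $f$ the greatest element of $M$. If $e=f$, there is nothing to prove. Assume $e<f$.

If $ef\le 1$, then $ef=e\cdot ef\le e$. If $ef\ge1$, then $ef=ef\cdot f\ge f$. So $ef\in\{e,f\}$, and likewise $fe\in\{e,f\}$. The claim is invariant under reversing both the order and the multiplication, so we may assume $ef=e$. Then $ex\le ef=e$, that is, $ex=e$ for all $x$. Moreover $a\neq1$, since otherwise $f=ef=e$. Thus $a$ is a letter, and the induction hypothesis applies to $A'=A\setminus\{a\}$.

Suppose $fe=e$. Then $xe\le fe=e$ for all $x$, so $e$ is a zero of $M$. Take a word with $i\ge N$ occurrences of $a$ and replace all other letters by $b$. Move every $a$ to the right if $ab\le ba$, and to the left otherwise. None of these steps decreases the value, and the result is $b^ja^i$ or $a^ib^j$, which equals $e$. Hence the product is constant on $(A^*a)^NA^*$. Every other word has the form $x_0ax_1\cdots ax_i$ with $i<N$ and $x_0,\dots,x_i\in A'^*$. Applying the induction hypothesis to each of these factors covers all such words.

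Suppose $fe=f$. Then $fx=f$ for all $x$, so $z=af$ satisfies $zx=z$ for all $x$. If $z\ge1$, then $af=zf\ge f$, and iteration gives $ef\ge f$, a contradiction. So $z\le1$, and $a\le z=ze\le e$. Hence $a=e$ and $ax=a$ for all $x$. The languages $L$ and $LaA^*$, with $L$ ranging over the cover of $A'^*$, now form the required cover.
\end{proof}

Let $(W,P)$ be tame. The image $M$ of the monomials in $Q$ is finite by Theorem \ref{thm:burnside}. We call the image of the weight of a path its \emph{value}. Since $2$ saturates, there is $k=2^n$ with $k\equiv 2k$, and hence $k\equiv k+1$. So in any sum it suffices to keep $k$ copies of each element of $M$, and $Q$ is finite.

\begin{proof}[Proof of T1]
We use induction on the formula. The class of the sum in $[\ell]_\tau.\Phi$ is determined by the numbers, counted up to $k$, of $\ell$-transitions of each weight that lead to $\Phi$. This is expressible in \CTLc.

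For a bounded until, let $\sigma_t(x)$ be the total weight of the until-paths from $x$ of length at most $t$. If $t>0$ and $x$ satisfies $\Theta$, then $\sigma_t(x)$ is the sum of $w\,\sigma_{t-1}(y)$ over all transitions $x\xrightarrow{\ell,w}y$. Otherwise it is $1$ or $0$ according to whether $x$ satisfies $\Phi_2$. Since $Q$ is finite, induction on $t$ gives a \CTLc{} formula for each possible class of $\sigma_t(x)$.

Now let $t=\infty$. For $m\in M$, let $\Path_m(\Psi)$ state that some path of value $m$ ends in $\Psi$ and satisfies $\Theta$ at all earlier states. By Theorem \ref{thm:burnside} this is a finite disjunction of formulas
\[
E\bigl[\Theta\,U_{A_0}\,\bigl(\Theta\wedge\langle w_1\rangle_{\ge1}E[\Theta\,U_{A_1}\cdots E[\Theta\,U_{A_r}\,\Psi]\cdots]\bigr)\bigr],
\]
one for each simple language with product $m$. This is the usual way to express simple languages in CTL, see \cite{Boj}.

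For a finite multiset $\mu$ over $M$, let $D_\mu$ state that there are $|\mu|$ distinct until-paths whose values form $\mu$. We express $D_\mu$ by induction on $|\mu|$, starting with $D_\emptyset=\mathit{true}$ and $D_{\{m\}}=\Path_m(\Phi_2)$.

Let $|\mu|\ge2$. No until-path is a proper prefix of another. So the paths have a longest common prefix, of some value $m$, which ends in a state satisfying $\Theta$. They leave this state by $r\ge2$ distinct transitions with weights $w_1,\dots,w_r$. The values of the remainders form nonempty multisets $\mu_1,\dots,\mu_r$, and $\mu$ is the multiset union of the $m w_i\mu_i$. Conversely, paths of this shape witness $D_\mu$. Thus $D_\mu$ is the disjunction, over the finitely many such decompositions, of $\Path_m(\Theta\wedge\Delta)$. Here $\Delta$ states that there are $r$ distinct transitions, the $i$-th of which has weight $w_i$ and leads to $D_{\mu_i}$. To express $\Delta$, sort the transitions by weight and by the set of formulas $D_{\mu_i}$ true at the target, and count each sort up to $r$.

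Finally, $\Phi_1\,U^\infty_\tau\,\Phi_2$ is the disjunction of the $D_\mu$ over all $\mu$ that have multiplicities at most $k$ and whose sum passes $\tau$.
\end{proof}

If $K$ is idempotent, a sum passes a test only if one of its terms does or the empty sum does. The translation then needs no counting beyond $\langle C\rangle_{\ge1}$.

\begin{proof}[Proof of T2 and T3]
The labeling algorithm of \cite{CES} checks a fixed \CTLc{} formula in linear time.

For the second claim of T2, view the until-paths of value $m$ as paths in the product of the automaton with $M$, which has $n|M|$ nodes. Either all of them are shorter than $n|M|$, or one of them meets a simple cycle. In the latter case, reach the cycle by a simple path, traverse it $0,\dots,k-1$ times, and finish by a simple path. This gives $k$ until-paths of value $m$ and length at most $(k+1)|M|n$. So $\kappa=(k+1)|M|$ suffices.

\CTLc{} formulas are MSO-definable, and the MSO theory of a pushdown graph is decidable \cite{MS}. The composition problem reduces to pushdown model checking by adding a control state that pushes an arbitrary word.

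Formulas are invariant under unfolding. Encode finitely branching trees as binary trees by first child and next sibling. The encodings of the models of a formula form an MSO-definable set. By Rabin's theorems \cite{Tho}, its emptiness is decidable, and it contains a regular tree if it is nonempty. The finitely many subtrees of that tree are the states of a finite model. Siblings give different states because they have different numbers of later siblings.
\end{proof}

Thus in the tame case the bounded iteration of \cite{BK} also decides the unbounded until. Alternatively, T1 allows symbolic model checking without any numerical values.

\subsection{The wild case}

From now until the end of Section \ref{sec:sat}, let $(W,P)$ be wild. The relation $g^n\equiv g^{n+1}$ persists when $n$ grows, and $P$ is finite. So the pair remains wild for a single test $\tau$, and we assume $P=\{\tau\}$.

We reduce from counter machines \cite{Min}. A \emph{move} of such a machine changes the location, may be guarded by zero and nonzero tests, and changes each counter by some $\delta\in\{-1,0,1\}$. With $\delta$ we associate the offsets
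\[
j=\max(\delta,0),\qquad j'=\max(-\delta,0),
\]
so that the new value $n'$ is correct if and only if $n+j=n'+j'$.

Fix $g\in W\cup\{2\}$ that does not saturate. Since $g$ is comparable with $1$, the sequence $s+ug^nv$ is monotone in $n$. So a context separates $g^n$ from $g^{n+1}$ for at most one $n$, and every $n$ has such a context. This gives a certificate for equality:
\begin{equation}\label{eq:cert}
n=n'\iff\text{some context separates both } g^n,g^{n+1}\text{ and } g^{n'},g^{n'+1}.
\end{equation}

\paragraph{Encoding of runs.}
Consider a machine with $d$ counters. A \emph{cell} $(s,u,n,v)$ is a stack word with four delimited parts. These are a list of words over $W$ whose products sum to $s$, a word for $u$, the number $n$ in unary, and a word for $v$. A \emph{record} is the name of a move followed by $d$ cells. A run is written as $B_LB_{L-1}\cdots B_0$ with $B_L$ on top. The record $B_i$ holds the counter values at time $i$ and the move that produced them, with a dummy name in $B_0$. The word is \emph{well formed} if it has this format, the moves lead from the initial to the halting location, and their guards hold. This is a regular condition.

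Suppose that $B_i$ with $i\ge1$ is on top. Let $(s,u,n',\cdot)$ be its $c$-th cell and $(\cdot,\cdot,n,v)$ the $c$-th cell of $B_{i-1}$. For each $e\in\{0,1,2\}$ we provide a control state from which the paths to a state $\goal$ have total weight $s+ug^{n+e}v$, and another one for $s+ug^{n'+e}v$.

The rules first pop with weight $1$ until they reach the cell. Then there are two options. One is to choose a word of the list for $s$, read it with its own weights, and go to $\goal$. The other is to read $u$, make $e$ steps of weight $g$, skip to the required unary number, read each of its symbols with weight $g$, skip to $v$, read it, and go to $\goal$. Skipping has weight $1$. A step of weight $2$ is realized by two parallel rules of weight $1$. These rules form a library in which all paths are finite.

A scanning control state pops with weight $1$ and can move to each of the control states above. So a Boolean combination $\mathit{Step}$ of the formulas $\mathit{true}\ U^\infty_\tau\ \goal$, evaluated after these moves, can state for every counter that $(s,u,v)$ separates $g^{n+j}$ from $g^{n+j+1}$ and also $g^{n'+j'}$ from $g^{n'+j'+1}$. Let $\mathit{Run}$ state that the stack is well formed and that $\mathit{Step}$ holds whenever the scan meets a record $B_i$ with $i\ge1$. Well-formedness is checked by simulating a deterministic finite automaton with further popping rules.

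By (\ref{eq:cert}), $\mathit{Run}$ implies that the word describes a halting run. Conversely, every halting run has an encoding that satisfies $\mathit{Run}$, because the contexts for different steps and counters occupy disjoint parts of the word.

\begin{proof}[Proof of W1 and W2]
Add to well-formedness the requirement that the counters in $B_0$ are zero. Then some composition satisfies $\mathit{Run}$ if and only if the machine halts. So the composition problem is undecidable.

For W1, take a machine with one counter and one move, which halts and leaves the counter unchanged, and put no condition on $B_0$. The automaton described by a stack word is finite and acyclic, and it is MSO-interpretable in a fixed number of copies of that word. If $\mathit{Run}$ were MSO-definable on such automata, the words satisfying it would form a regular language \cite{Tho}. Erasing everything except the unary numbers and one delimiter would make $\{1^n\#1^n: n\ge0\}$ regular, which is false.

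It remains to treat arithmetic. Every sentence is effectively equivalent to one of the form
\[
Q_1x_1\cdots Q_dx_d:\ \text{the machine halts when started with the values }x_1,\dots,x_d .
\]
Auxiliary counters are covered by dummy quantifiers and cleared by the machine. We may assume that the first move changes no counter.

Call a cell $(s,u,n,v)$ \emph{certified} if its own context separates $g^n$ from $g^{n+1}$. Rules as above check this for the top cell, and every $n$ has a certified cell. The pushdown automaton pushes the cells of $B_0$ one after another, in the order of the quantifiers, using separate control states and weight $1$. Each quantifier becomes $EF$ or $AG$, restricted to the configurations in which the corresponding cell has just been completed and is certified. Finally the automaton completes $B_0$ and pushes an arbitrary word, and the formula asks that some choice of this word satisfies $\mathit{Run}$.

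This last condition implies halting. Conversely, if the machine halts, then $B_1$ can copy the parts $s$ and $u$ from the certified cells of $B_0$, which certifies the first move. The contexts for all later moves can be chosen freely. So the formula holds if and only if the sentence is true.
\end{proof}

These proofs use unweighted operators only to move along transitions of weight $1$ or to assert reachability along such transitions. There they coincide with the operators of \cite{BK} with the test ${>}\,0$.

\section{Satisfiability}\label{sec:sat}

In the last section, different paths read the same stack word. A formula cannot enforce this, since it does not distinguish an automaton from its unfolding. On a tree, a factor $u$ placed on a path affects everything below it, and it cannot be skipped. We therefore need more information about the contexts that witness wildness.

In this section $K$ is commutative, so a context is a pair $(s,u)$.

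\begin{definition}
A \emph{ray} is a sequence $t_m=g^mu$ with $g\in W$, or a sequence $t_m=mu$, where $u$ is a fixed monomial. An index $m$ is \emph{critical} if, for some $s\in R$, exactly one of $s+t_m$ and $s+t_{m+1}$ passes.
\end{definition}

\begin{lemma}\label{lem:two}
At least one of the following holds.
\begin{enumerate}
\item[(A)] Some ray has infinitely many critical indices.
\item[(B)] There are $a,b\in W$, a context $(s,u)$ and a real $\rho>0$ such that $s+a^nb^mu$ passes if $m>\rho n+1$ and fails if $m<\rho n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that all weights saturate. Then the monomials fall into finitely many classes, and $2$ does not saturate. So $m\not\equiv m+1$ for every $m$. The monomial in a separating context can be replaced by a fixed representative of its class. One representative $u$ serves for infinitely many $m$, and (A) holds for $t_m=mu$.

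Otherwise the set $V$ of nonsaturating weights is nonempty. Let $a=\min(V\cup\{1\})$ and $b=\max(V\cup\{1\})$. Every monomial is equivalent to a product $u_0u'$, where $u_0$ comes from a fixed finite set of monomials and $u'$ is a product of elements of $V$. If $u'$ has $k$ factors, then $a^k\le u'\le b^k$.

Suppose $b\ne1$ and $a^kb\succeq1$ for all $k$. For $n\ge1$, take a context $(s,u_0u')$ that separates $b^n$ from $b^{n+1}$. Since
\[
b^{n-1}\preceq u'b^n\qquad\text{and}\qquad u'b^{n+1}\preceq b^{k+n+1},
\]
the element $s+u_0b^{n-1}$ fails and $s+u_0b^{k+n+1}$ passes. So the ray $b^mu_0$ has a critical index $m\ge n-1$. One $u_0$ serves for infinitely many $n$, and (A) holds. If $a\ne1$ and $ab^k\preceq1$ for all $k$, the same argument with all inequalities reversed gives (A) for a ray $a^mu_0$.

These two cases include $a=1$ and $b=1$. In the remaining case $a\prec1\prec b$, and there are $k,l$ with $a^kb\prec1\prec ab^l$. We argue as in H\"older's theorem on ordered groups. Put
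\[
\rho=\sup\{m/n:\ n\ge1,\ m\ge0,\ a^nb^m\preceq1\}.
\]
If $a^nb^m\succ1$ and $a^{n'}b^{m'}\preceq1$ with $n,n'\ge1$, then $m'/n'\le m/n$. Indeed, otherwise
\[
1\succeq(a^{n'}b^{m'})^n=(a^nb^m)^{n'}\,b^{\,m'n-mn'}\succeq b\succ1 .
\]
It follows that $1/k\le\rho\le l$, and that $m<\rho n$ implies $a^nb^m\preceq1$. If $m>\rho n+1$, then $a^nb^{m-1}\succeq1$ by the definition of $\rho$, so $a^nb^m\succeq b$. Any context that separates $1$ from $b$ gives (B).
\end{proof}

\paragraph{Specifying trees.}
Consider finite trees whose edges carry colors, with distinct labels on sibling edges. Every MSO-definable class of such trees is recognized by a finite tree automaton \cite{Tho}. Using fresh propositions, a \CTLc{} formula can state that every reachable state has at most one transition per label, that all paths are finite, and that the propositions describe an accepting run. The models of this formula unfold to exactly the annotated trees of the class. So we may impose any MSO-definable shape. Counting is used only for the first of the three conditions.

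A \emph{probe} is a node together with a set of leaves below it. Its \emph{sum} is the total weight of the paths from the node to these leaves, and its \emph{region} is the union of the paths. Suppose that the regions in a family of probes are disjoint and that no edge joins two of them. Mark the regions by a proposition $\mathit{zone}$ and the leaves by $\goal$. Then $\mathit{zone}\ U^\infty_\tau\ \goal$ tests the sum of each probe at its top node.

In both constructions below, the probes for step $i$ are MSO-definable, bounded in number, and separated in this sense from those for steps $i+3,i+6,\dots$. Hence boundedly many propositions suffice, and we may impose Boolean conditions on the outcomes of probes that have the same top node.

Finally, a \emph{summand tree} is a finite binary tree with weights in $W$ and some marked leaves. Its sum is the total weight of the paths to the marked leaves. The possible sums are exactly the elements of $R$.

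\begin{proof}[Proof of W3]
Given a two-counter machine, we construct a formula that is satisfiable if and only if the machine halts from the values $(0,0)$. All its models unfold to finite trees, so the restriction to finite automata makes no difference.

\medskip\noindent\emph{Case (A).}
The critical indices may be sparse, and we have no way to recognize consecutive ones. We therefore store numbers as depths in the tree, and inspect them from ancestors that lie at a critical distance.

The tree has a path, the \emph{spine}, with nodes $J_0,\dots,J_L$ in this order. A side path, the $i$-th \emph{branch}, starts at $J_i$. The edges of the spine and the branches have weight $g$ if $t_m=g^mu$, and weight $1$ if $t_m=mu$. Each of their nodes has an \emph{exit}, which is a pendant path of weight $u$.

The $i$-th branch has marked nodes $x_{i,0},x_{i,1},x_{i,2}$, not necessarily distinct, and continues for two steps below them. The node $x_{i,0}$ is the highest of the three. The value $n_{i,c}$ of counter $c$ at time $i$ is the distance from $x_{i,0}$ to $x_{i,c}$. We treat $c=0$ as a counter that never changes.

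For $i<L$, the node $J_i$ is labeled with a move. Three spine nodes $y_{i,0},y_{i,1},y_{i,2}$ strictly between $J_{i-1}$ and $J_i$ (above $J_0$ if $i=0$) carry summand trees. We require that the moves lead from the initial to the halting location, that their guards hold, and that the counters at time $0$ are zero. This shape is MSO-definable.

Fix $i<L$ and $c$. Let $s$ be the sum of the summand tree at $y=y_{i,c}$. Let $x$ be $x_{i,c}$, or $x_{i+1,c}$, or a node at most two steps below one of them on its branch. If $x$ has distance $h$ from $y$, then there is a probe at $y$ with sum $s+t_h$. It takes the marked leaves of the summand tree. For the ray $g^mu$ it adds the exit of $x$. For the ray $mu$ it adds the exits of the $h$ nodes after $y$ on the path to $x$.

Let $m$ and $m'$ be the distances from $y$ to $x_{i,c}$ and $x_{i+1,c}$, and let $j,j'$ be the offsets of the move for counter $c$. We require that exactly one of $s+t_{m+j}$ and $s+t_{m+j+1}$ passes, and exactly one of $s+t_{m'+j'}$ and $s+t_{m'+j'+1}$. A ray is monotone, so this forces $m+j=m'+j'$. Hence all $x_{i,0}$ have the same depth, and the depths of the other marks change as the moves prescribe. Every model thus describes a halting run.

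Conversely, take a halting run of length $L\ge1$. Choose critical indices $k_0>k_1>\dots>k_{3L-1}$ such that they and their differences exceed $L+3$. Put $H=k_0$. Place $x_{i,c}$ at depth $H+n_{i,c}$, and place $y_{i,c}$ at depth
\[
H+n_{i,c}+j-k_{3i+c}.
\]
Since $0\le n_{i,c}+j\le L$, the depths of the $y_{i,c}$ are nonnegative, increase by at least $4$ each time, and are at most $H-4$. This leaves room for the nodes $J_i$. Now $m+j=m'+j'=k_{3i+c}$ is critical, so a suitable summand tree exists at each $y_{i,c}$.

\medskip\noindent\emph{Case (B).}
Here a test compares numbers only up to a bounded error, and $\rho$ may be irrational. We remove the error by rounding. Fix integers $r\ge3$ and $q$ with $\rho r>1$ and $\rho q>3E$, where $E=r+\rho r+1$.

The tree is a spine made of blocks $0,\dots,L$. A block consists of four parts with weights
\[
a^{qn_1},\quad a^{qn_2},\quad b^{m_2},\quad b^{m_1},
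\]
in this order, each preceded by a delimiting edge of weight $1$. The numbers $n_1,n_2$ are the counter values. Blocks are labeled with moves, under the same conditions as in case (A). Every spine node carries a fixed summand tree with sum $s$. It also has exits with weights $a^{qe}b^ru$ and $a^{qe+r}u$ for $e\in\{0,1,2\}$.

Consider an interval of the spine with $n$ edges $a$ and $m$ edges $b$. Call it \emph{$e$-balanced} if $s+a^{n+qe}b^{m+r}u$ passes and $s+a^{n+qe+r}b^mu$ fails. Both elements are sums of probes at the start of the interval. Put $h=m-\rho(n+qe)$. By (B), an $e$-balanced interval has $|h|\le E$, and every interval with $|h|\le1$ is $e$-balanced.

Let $n_1',n_2'$ be the counter values in the next block, and let $j_c,j_c'$ be the offsets of the move. We require four intervals to be balanced:
\[
\begin{array}{ll@{\qquad\quad}ll}
a^{qn_2}b^{m_2}, & e=j_2, & a^{qn_1}a^{qn_2}b^{m_2}b^{m_1}, & e=j_1+j_2,\\[2pt]
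b^{m_1}a^{qn_1'}, & e=j_1', & b^{m_2}b^{m_1}a^{qn_1'}a^{qn_2'}, & e=j_1'+j_2'.
\end{array}
\]
The first row shows that $m_2$ is within $E$ of $\rho q(n_2+j_2)$ and that $m_1$ is within $2E$ of $\rho q(n_1+j_1)$. The second row shows that $m_1$ is within $E$ of $\rho q(n_1'+j_1')$ and that $m_2$ is within $2E$ of $\rho q(n_2'+j_2')$. Since $\rho q>3E$, we get $n_c+j_c=n_c'+j_c'$ for both counters. So every model describes a halting run.

Conversely, given a halting run, let $m_c$ be an integer nearest to $\rho q(n_c+j_c)$. Then all four intervals have $|h|\le1$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Examples with Specific Semirings}\label{sec:ex}

\subsection{Weights on one side of the unit}

The following criterion covers many semirings at once. Higman's lemma is used in a similar way to obtain finite residuated structures in \cite{BvA}.

\begin{theorem}\label{thm:oneside}
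The pair $(W,P)$ is tame for every finite $P$ if all weights are at least $1$, and also if $K$ is idempotent and all weights are at most $1$.
\end{theorem}

\begin{proof}
Represent elements of $R$ by finite multisets of words over $W$. Say that one multiset embeds in another if its words are scattered subwords of distinct members of the other. This is a well-quasi-order \cite{Hig}.

If all weights are at least $1$, the multisets that pass a test form an upward closed set, which has a finite basis. Let $N$ bound the number of words and the number of letters in each basis element. A basis element that embeds in $s+ug^{N+1}v$ misses one of the displayed factors $g$, so it embeds in $s+ug^Nv$. Likewise it uses at most $N\le2^N$ of the copies of $uv$ in $s+u2^{N+1}v$. So all weights and $2$ saturate.

In the second case $2=1$, and $s+ug^nv$ passes if and only if $s$ or $ug^nv$ does. The words that fail are upward closed for the subword order, and the same argument applies to their finite basis.
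\end{proof}

Theorem \ref{thm:oneside} applies to the untimed, max/plus, min/plus and max/min automata of \cite{BK}, where numerical weights are nonnegative. For finite thresholds, our reading of the unbounded until agrees with the supremum in these semirings, since a bounded increasing sequence of sums over $W$ is eventually constant. So for a fixed finite set of weights, CTL\$ over each of them translates into CTL on colored transitions. The theorem also covers path counting over $\N$, and the interval $[0,1]$ with the maximum and any t-norm.

\subsection{Real and signed max/plus weights}

Over the nonnegative reals, with a threshold $p>0$, the pair is tame if and only if $\min W\ge1$. Indeed, if $w<1$ is a weight, then $R$ is dense. So for every $n$ some $u\in R$ satisfies $uw^{n+1}<p<uw^n$, and $w^n\not\equiv w^{n+1}$ because $\equiv$ is a congruence. Our lower bounds use automata that need not be stochastic. They therefore do not imply the results of \cite{BKS,CK}.

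Over the max/plus semiring on all reals, with a finite threshold, the pair is tame if and only if $W$ does not contain both a negative and a positive number. One direction is Theorem \ref{thm:oneside}. For the other, a long negative prefix moves the point at which the powers of a positive weight cross the threshold arbitrarily far.

\subsection{Power series}

Let $K=\N[[\varepsilon]]$, ordered lexicographically from the lowest degree, and let $W=\{1,\varepsilon\}$. If the threshold $p$ is a polynomial, a test sees only finitely many coefficients up to a fixed size, and whether the remainder is zero. So the pair is tame. If $p$ has infinite support, let $s$ be its truncation after degree $m$. Then $s+\varepsilon^m>p$, but $s+\varepsilon^{m'}<p$ for large $m'$. So the pair is wild. Here the threshold alone determines the case.

\subsection{A noncommutative semiring}

Our last example shows that W3 needs commutativity. Its decision procedure is in the spirit of logics with recursive programs \cite{LLS}.

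\begin{theorem}\label{thm:noncomm}
There is an idempotent ordered semiring with a wild pair $(W,P)$ for which satisfiability is decidable.
\end{theorem}

\begin{proof}
Take the chain
\[
0<\dots<c_{-1}<c_0<c_1<\dots\ <\ \dots<a^2<a<1<b<b^2<\cdots
\]
with the maximum as addition and with the products
\[
ab=ba=a,\quad ac_k=c_{k-1},\quad bc_k=c_k,\quad c_kb=c_{k+1},\quad c_ka=c_kc_l=0.
\]
The powers of $a$ and $b$ form a commutative monoid with commuting left and right actions on $\{0\}\cup\{c_k:k\in\mathbb Z\}$, so multiplication is associative. The rules show that multiplication by $a$, $b$ or $c_k$ on either side is monotone. Let $W=\{1,a,b,c_0\}$ and take the test ${\ge}\,c_0$. The context $(0,a^{n+1}c_0,1)$ separates $b^n$ from $b^{n+1}$, so the pair is wild.

A sum passes if and only if one of its terms does. Hence the next operator and the bounded until are effectively expressible in \CTLc. A path passes if it has no $c_0$-edge. Otherwise it passes if and only if it is \emph{good}: it has exactly one $c_0$-edge, no $a$-edge after it, and at least as many $b$-edges after it as $a$-edges before it.

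We construct a nondeterministic pushdown tree automaton with a parity condition that accepts the binary encodings of the tree models of a formula. Emptiness of such automata is decidable \cite{KPV}. The automaton guesses the truth values of all subformulas. For each unbounded until and each node, it also guesses a \emph{claim}, which is positive or negative according to whether a good until-path starts there. Given correct claims, consistency of the guesses is an MSO property and is checked by the finite control.

To verify the claims, send each negative claim to all children and each positive claim to one guessed child. A claim is \emph{young} until it crosses a $c_0$-edge, and \emph{old} afterwards. Its \emph{debt} starts at $0$. The debt of a young claim increases on each $a$-edge. A positive debt of an old claim decreases on each $b$-edge. An old claim cannot cross an edge $a$ or $c_0$, and no claim continues from a node that violates $\Theta$. A good until-path is found exactly when an old claim with debt $0$ meets $\Phi_2$. A negative claim must never find one, and a positive claim must find one after finitely many steps.

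The \emph{name} of a claim consists of its subformula and its sign. Among young claims with the same name at a node, keep only the negative claim of least debt or the positive claim of largest debt. It implies the others. So there is at most one young and one old claim of each name.

One stack holds all debts. An $a$-edge pushes a symbol that lists the names of the young claims whose debt was $0$. A $b$-edge pops if some old claim has positive debt. Young and old claims never have positive debts at the same node, because an $a$-edge ends all old claims. Consequently every positive debt equals the depth of the topmost symbol that lists its name, and the finite control can track which debts are $0$. Finally, the requirement that no positive claim travels forever is an $\omega$-regular condition on branches.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a finite set of weights containing the unit and a finite set of tests over an ordered semiring, CTL\$ with successor counting either translates into its unweighted fragment or has undecidable composition and pushdown problems. A condition on single weights and on $1+1$ separates the two cases. For commutative semirings the same condition characterizes decidable satisfiability. Thus weights can add expressive power to this logic only at the price of these decision procedures. Model checking of one finite automaton may of course remain easy in the wild case, as it does for rational probabilities.

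We have not classified satisfiability for noncommutative semirings, where Theorem \ref{thm:noncomm} shows that the boundary is different. We also leave open whether W3 holds without successor counting when nondeterministic models are allowed, and how the classification changes when the outgoing weights of each state must sum to $1$.

\begin{thebibliography}{99}

\bibitem{BvA} W.~J. Blok and C.~J. van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. \emph{Algebra Universalis} 48, 2002.

\bibitem{Boj} M.~Boja\'nczyk. The common fragment of ACTL and LTL. In \emph{FoSSaCS}, 2008.

\bibitem{BKS} T.~Br\'azdil, A.~Ku\v{c}era and O.~Stra\v{z}ovsk\'y. On the decidability of temporal properties of probabilistic pushdown automata. In \emph{STACS}, 2005.

\bibitem{BK} P.~Buchholz and P.~Kemper. Model checking for a class of weighted automata. arXiv:cs/0304021, 2003.

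\bibitem{CK} M.~Chodil and A.~Ku\v{c}era. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.

\bibitem{CES} E.~M. Clarke, E.~A. Emerson and A.~P. Sistla. Automatic verification of finite-state concurrent systems using temporal logic specifications. \emph{ACM Trans. Program. Lang. Syst.} 8, 1986.

\bibitem{Hig} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proc. London Math. Soc.} (3) 2, 1952.

\bibitem{Kir} D.~Kirsten. An algebraic characterization of semirings for which the support of every recognizable series is recognizable. \emph{Theoret. Comput. Sci.} 534, 2014.

\bibitem{KPV} O.~Kupferman, N.~Piterman and M.~Y. Vardi. Pushdown specifications. In \emph{LPAR}, 2002.

\bibitem{LMP} F.~Laroussinie, A.~Meyer and E.~Petonnet. Counting CTL. arXiv:1211.4651, 2012.

\bibitem{LLS} C.~L\"oding, C.~Lutz and O.~Serre. Propositional dynamic logic with recursive programs. \emph{J. Log. Algebr. Program.} 73, 2007.

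\bibitem{Min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MR} F.~Moller and A.~Rabinovich. Counting on CTL$^*$: on the expressive power of monadic path logic. \emph{Inform. and Comput.} 184, 2003.

\bibitem{MS} D.~E. Muller and P.~E. Schupp. The theory of ends, pushdown automata, and second-order logic. \emph{Theoret. Comput. Sci.} 37, 1985.

\bibitem{NB} D.~Nevatia and D.~Basin. Quantitative verification of infinite-state networks. arXiv:2610.11991, 2026.

\bibitem{RSJM} T.~Reps, S.~Schwoon, S.~Jha and D.~Melski. Weighted pushdown systems and their application to interprocedural dataflow analysis. \emph{Sci. Comput. Program.} 58, 2005.

\bibitem{Tho} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, vol.~3. Springer, 1997.

\bibitem{ZKL} G.~Zetzsche, D.~Kuske and M.~Lohrey. On Boolean closed full trios and rational Kripke frames. \emph{Theory Comput. Syst.} 60, 2017.

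\end{thebibliography}

\end{document}
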